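\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\BYDEF}{\overset{\mathrm{def}}{=}}
\newcommand{\meas}{\operatorname{meas}}

\title{A short proof that approximations of the Hamilton-Jacobi-Bellman inequality give near optimal periodic controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaitsgory and Manic showed that finite dimensional maximin approximations of the HJB inequality produce near optimal controls in periodic optimization. We give a shorter proof of this result. One separation argument and one convex combination replace the duality, structure and convergence theory of semi-infinite linear programs used in the original proof. Two hypotheses, piecewise continuity of the optimal control and Lipschitz continuity of the cost, become unnecessary. We also give a short proof of the convergence theorem for the accompanying algorithm.
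\end{abstract}

\section{Introduction and Preliminaries}

Let a control system be given by
\begin{equation}\label{system}
y'(t)=f(u(t),y(t)),
\end{equation}
where the controls are measurable functions with values in a compact set $U\subset\mathbb R^n$, and $f:U\times\mathbb R^m\to\mathbb R^m$ is continuous and is Lipschitz in $y$. Fix a compact set $Y\subset\mathbb R^m$ and a continuous function $g:U\times\mathbb R^m\to\mathbb R$. A solution $(u(\cdot),y(\cdot))$ of (\ref{system}) is \emph{admissible} if it stays in $X\BYDEF U\times Y$. The \emph{periodic optimization} problem is
\begin{equation}\label{periodic}
\inf\ \frac1T\int_0^T g(u(t),y(t))\,dt\BYDEF G_{per},
\end{equation}
the infimum being over $T>0$ and admissible pairs with $y(0)=y(T)$.

Associated with (\ref{periodic}) is the infinite dimensional linear programming (IDLP) problem
\begin{equation}\label{IDLP}
\min_{\gamma\in W}\int_X g\,d\gamma\BYDEF G^*,\qquad
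W\BYDEF\Big\{\gamma\in\mathcal P(X):\ \int_X\nabla\psi(y)^Tf(u,y)\,d\gamma=0\ \ \forall\psi\in C^1\Big\}
\end{equation}
(see \cite{FGL08}, \cite{GR}). Here $\mathcal P(X)$ is the set of Borel probability measures on $X$, and $C^1=C^1(\mathbb R^m)$. The \emph{occupational measure} of a $T$-periodic admissible pair is defined by
\begin{equation}\label{occupational}
\gamma(B)=\frac1T\meas\{t\in[0,T]:(u(t),y(t))\in B\}.
\end{equation}
It belongs to $W$, because $\frac{d}{dt}\psi(y(t))$ has zero integral over a period.

Gaitsgory and Manic \cite{GM}, adapting the treatment of discounted problems in \cite{GRT}, construct a feedback control from the best approximate solution of the Hamilton-Jacobi-Bellman (HJB) inequality in an $N$-dimensional space of functions. Their main result (Proposition 4.1 in \cite{GM}) says that this control becomes optimal in (\ref{periodic}) as $N\to\infty$. Their proof introduces a semi-infinite linear programming (SILP) problem for each $N$ and imports three facts about these problems: strong duality (from \cite{FGL07}), Hausdorff convergence of the feasible sets (from \cite{GR}), and finiteness of the supports of extreme points (from \cite{Rubio}). The atoms of the optimal measures are then located by complementary slackness, weak$^*$ convergence and the portmanteau theorem. Later versions for discrete time systems (Theorem 4.1 in \cite{GPS}) and for partially observed systems (Theorem 4.1 in \cite{AGM}) also go through SILP duality and convergence of SILP solutions.

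Our proof uses no SILP problem and no convergence of measures. For an open set $B$ on which the optimal measure has positive mass, we find one function that satisfies the HJB inequality strictly outside $B$. Comparison with this function handles all large $N$ at once (Lemma \ref{key}).

The ingredients are classical. The function comes from the kind of convex separation that underlies IDLP duality (see \cite{FGL08}, \cite{Vinter}), applied here on the complement of $B$. The comparison is the perturbation used to prove Kolmogorov's criterion for best uniform approximation \cite{Kolmogorov}, and the conclusion resembles results on the density of extreme points in that theory (see \cite{KS}). A related localization of optimal orbits, by sublevel sets instead of exact minimizers, appears in \cite{TGD} and \cite{Lakshmi}. Our contribution is the combination of the two steps. The passage from Lemma \ref{key} to convergence of the controls follows \cite{GM}.

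Section 2 introduces the approximating maximin problems. The main result (Proposition \ref{main}) is stated in Section 3 and proved in Section 4. Section 5, on which the main result does not depend, treats the other convergence result of \cite{GM}, its Theorem 8.7.

We close this section by stating the two facts from functional analysis that will be used. First, if $E$ and $P$ are disjoint nonempty convex subsets of a real normed space and $P$ is open, then some continuous linear functional $\ell$ satisfies $\ell(q)<\ell(p)$ for all $q\in E$, $p\in P$ (the Hahn-Banach theorem). Second, if $K$ is a compact metric space, then every positive linear functional on $C(K)$ is the integral with respect to a finite Borel measure (the Riesz theorem).

\section{The HJB inequality and the approximating maximin problems}

For $\psi\in C^1$ and $x=(u,y)$, put
\[
g_\psi(x)\BYDEF g(u,y)+\nabla\psi(y)^Tf(u,y).
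\]
The HJB inequality is the requirement that $g_\psi\ge G^*$ on $X$. Note that $g_\psi$ is affine in $\psi$.

Let $\phi_1,\phi_2,\ldots\in C^1$, and let $D_N$ be the span of $\phi_1,\ldots,\phi_N$. As in \cite{GM}, we assume that every function in $C^1$ can be approximated, together with its gradient and uniformly on $Y$, by elements of $\bigcup_N D_N$, and that the gradients $\nabla\phi_i$ are linearly independent on every nonempty open set. The \emph{$N$-approximating maximin problem} is
\begin{equation}\label{maximin}
\sup_{\psi\in D_N}\ \min_{x\in X}g_\psi(x)\BYDEF\mu_N^*,
\end{equation}
and a \emph{solution} of it is a function $\psi^N\in D_N$ attaining the supremum. Since $\min_Xg_\psi\le\int g_\psi\,d\gamma=\int g\,d\gamma$ for every $\gamma\in W$, we have
\begin{equation}\label{weak}
\mu_N^*\le G^*.
\end{equation}

\begin{definition}
The system (\ref{system}) is \emph{locally approximately controllable} on $Y$ if there is a set $Y^0\subset Y$, whose closure has nonempty interior, such that an admissible trajectory leads from any point of $Y^0$ to any other.
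\end{definition}

This condition serves only to guarantee that $\psi^N$ exists. For completeness, we include a condensed form of the argument for Proposition 3.7 in \cite{GM}.

\begin{proposition}\label{existence}
Under local approximate controllability, (\ref{maximin}) has a solution for every $N$.
\end{proposition}

\noindent\textbf{Proof}. Let $\psi=\sum_{i=1}^N\lambda_i\phi_i$. If $\nabla\psi^Tf\ge0$ on $X$, then $\psi$ does not decrease along admissible trajectories. It is then constant on $Y^0$, hence on an open set, and so $\lambda=0$. By homogeneity and compactness of the unit sphere, there is $c>0$ such that $\min_X\nabla\psi^Tf\le-c\|\lambda\|$ for all $\lambda$. Thus the continuous function $\lambda\mapsto\min_Xg_\psi$ is at most $\max_Xg-c\|\lambda\|$, and it attains its supremum. $\ \Box$

\section{The feedback control and its near optimality}

Given a solution $\psi^N$ of (\ref{maximin}), choose
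\begin{equation}\label{feedback}
u^N(y)\in\operatorname*{Argmin}_{u\in U}\ g_{\psi^N}(u,y).
\end{equation}
Throughout Sections 3 and 4, $N$ ranges over all sufficiently large integers. The following hypotheses are Assumptions I and III of \cite{GM}.

\medskip
\noindent\textbf{Assumption A}. Problem (\ref{IDLP}) has exactly one optimal solution $\gamma^*$, problem (\ref{periodic}) has a $T^*$-periodic optimal pair $x^*(\cdot)=(u^*(\cdot),y^*(\cdot))$, and $G_{per}=G^*$.

\medskip
\noindent\textbf{Assumption B}.

\noindent\textbf{(i)} There are a constant $L$ and, for almost every $t\in[0,T^*]$, an open ball $Q_t$ with center $y^*(t)$ on which, for each $N$, the minimizer in (\ref{feedback}) is unique and $u^N(\cdot)$ is $L$-Lipschitz.

\noindent\textbf{(ii)} The problem $y'=f(u^N(y),y)$, $y(0)=y^*(0)$, has a unique solution $y^N(\cdot)$ on $[0,T^*]$, and this solution stays in $Y$.

\noindent\textbf{(iii)} The sets $A_N\BYDEF\{t\in[0,T^*]:y^N(t)\notin Q_t\}$ satisfy $\meas A_N\to0$.

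\begin{proposition}\label{main}
Suppose that $f$ is Lipschitz on $X$, that solutions $\psi^N$ of (\ref{maximin}) exist (as they do under local approximate controllability), and that Assumptions A and B hold. Then, as $N\to\infty$,
\begin{gather}
u^N(y^N(t))\to u^*(t)\quad\text{for almost all }t\in[0,T^*],\label{conv-u}\\
\max_{t\in[0,T^*]}\|y^N(t)-y^*(t)\|\to0.\label{conv-y}
\end{gather}
Suppose further that (\ref{system}), driven by the control $u^N(y^N(t))$, has a $T^*$-periodic solution $\tilde y^N(\cdot)$ with
\begin{equation}\label{close}
\max_{t\in[0,T^*]}\|\tilde y^N(t)-y^N(t)\|\to0.
\end{equation}
Then
\begin{equation}\label{conv-cost}
\frac1{T^*}\int_0^{T^*}g\big(u^N(y^N(t)),\tilde y^N(t)\big)\,dt\to G^*.
\end{equation}
\end{proposition}

\noindent REMARK. Proposition 4.1 of \cite{GM} has the same conclusions. It requires in addition that $g$ be Lipschitz, and that $u^*(\cdot)$ be piecewise continuous and one-sidedly continuous at its jumps (Assumption II there).

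\section{Proof of Proposition \ref{main}}

Let $X_N\BYDEF\{x\in X:g_{\psi^N}(x)=\mu_N^*\}$ be the set of minimizers of $g_{\psi^N}$ on $X$.

\begin{lemma}\label{key}
Let $\gamma^*$ be the only optimal solution of (\ref{IDLP}), and let $B$ be a relatively open subset of $X$ with $\gamma^*(B)>0$. Then $B$ meets $X_N$ for all large $N$.
\end{lemma}

\noindent\textbf{Proof}. We may assume that the compact set $K=X\setminus B$ is nonempty. We claim that some $\psi\in C^1$ satisfies
\begin{equation}\label{strict}
g_\psi>G^*\quad\text{on }K.
\end{equation}
Otherwise the convex set $\{g_\psi-G^*:\psi\in C^1\}\subset C(K)$ misses the open cone of strictly positive functions. The separating functional $\ell$ is nonzero. By scaling in the cone, it is nonnegative on the cone and nonpositive on the convex set. After normalization, it is therefore a probability measure $\gamma$ on $K$ with
\[
\int_K g\,d\gamma+\int_K\nabla\psi^Tf\,d\gamma\le G^*\qquad\forall\psi\in C^1.
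\]
The second integral is linear in $\psi$ and bounded above, so it vanishes. Thus $\gamma$ belongs to $W$ and is optimal. But $\gamma(B)=0<\gamma^*(B)$, contrary to uniqueness. This proves the claim.

Since (\ref{strict}) is a strict inequality on a compact set, we may take $\psi\in D_{N_0}$ for some $N_0$. Fix $N\ge N_0$. For $0<\varepsilon<1$, the function $(1-\varepsilon)\psi^N+\varepsilon\psi$ lies in $D_N$, so by (\ref{maximin}) there is $x_\varepsilon\in X$ with
\[
(1-\varepsilon)\,g_{\psi^N}(x_\varepsilon)+\varepsilon\,g_\psi(x_\varepsilon)\le\mu_N^*.
\]
As $g_{\psi^N}\ge\mu_N^*$ on $X$, this forces $g_\psi(x_\varepsilon)\le\mu_N^*$. A cluster point $x$ of $x_\varepsilon$ as $\varepsilon\to0$ therefore satisfies
\[
g_{\psi^N}(x)\le\mu_N^*,\qquad g_\psi(x)\le\mu_N^*.
\]
The first inequality says that $x\in X_N$. The second, with (\ref{weak}) and (\ref{strict}), gives $x\in B$. $\ \Box$

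\medskip
\noindent\textbf{Proof of Proposition \ref{main}}. By Assumption A, the occupational measure of $x^*(\cdot)$ is optimal in (\ref{IDLP}) and so equals $\gamma^*$. The union of all open $\gamma^*$-null subsets of $X$ is null, since $X$ has a countable base. Hence, by (\ref{occupational}), for almost every $t$ all neighborhoods of $x^*(t)$ have positive $\gamma^*$-measure.

Fix such a $t$ at which B(i) holds. Lemma \ref{key} gives points $(v_N,z_N)\in X_N$ converging to $x^*(t)$. Each $v_N$ minimizes $g_{\psi^N}(\cdot,z_N)$, so $v_N=u^N(z_N)$ as soon as $z_N\in Q_t$. For large $N$, therefore,
\[
\delta_N(t)\BYDEF\|u^N(y^*(t))-u^*(t)\|\le L\|y^*(t)-z_N\|+\|v_N-u^*(t)\|\to0.
\]
The functions $\delta_N$ are bounded by the diameter $d$ of $U$. They are measurable, since $u^N(y^*(\cdot))$ is continuous almost everywhere by B(i). Dominated convergence and B(iii) now give
\[
\kappa_N\BYDEF\int_0^{T^*}\delta_N(t)\,dt+d\,\meas A_N\to0.
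\]

Put $e_N(t)\BYDEF\|y^N(t)-y^*(t)\|$. By B(i),
\begin{equation}\label{error}
\|u^N(y^N(t))-u^*(t)\|\le Le_N(t)+\delta_N(t)\quad\text{whenever }y^N(t)\in Q_t,
\end{equation}
and on $A_N$ the left side is at most $d$. Let $M$ be a Lipschitz constant of $f$ on $X$. Subtracting the integral equations for $y^N$ and $y^*$, we obtain
\[
e_N(t)\le M\kappa_N+M(1+L)\int_0^te_N(s)\,ds.
\]
Gronwall's inequality gives $e_N(t)\le M\kappa_N\exp(M(1+L)T^*)$, which proves (\ref{conv-y}). In particular, for almost every $t$ we have $y^N(t)\in Q_t$ for all large $N$, so (\ref{error}) proves (\ref{conv-u}).

Under (\ref{close}), the pairs $(u^N(y^N(t)),\tilde y^N(t))$ stay in a compact subset of $U\times\mathbb R^m$ and tend to $x^*(t)$ almost everywhere. Since $g$ is continuous and $x^*(\cdot)$ has average cost $G^*$, dominated convergence proves (\ref{conv-cost}). $\ \Box$

\section{The algorithm for the maximin problem and its convergence}

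Fix $N$ and let $h(x)\BYDEF(\nabla\phi_i(y)^Tf(u,y))_{i=1}^N$. For $\lambda\in\mathbb R^N$, write $g_\lambda\BYDEF g+\lambda^Th$; this is $g_\psi$ for $\psi=\sum_i\lambda_i\phi_i$. In \cite{GM}, the function $\psi^N$ is computed together with a solution of the SILP problem
\begin{equation}\label{SILP}
\min_{\gamma\in W_N}\int_Xg\,d\gamma\BYDEF G_N^*,\qquad
W_N\BYDEF\Big\{\gamma\in\mathcal P(X):\int_Xh\,d\gamma=0\Big\}.
\end{equation}
The argument for (\ref{weak}) also shows that $\mu_N^*\le G_N^*$.

The algorithm starts from a finite set $\Omega_0\subset X$ that carries an element of $W_N$. Step $k$ has three parts.
\begin{enumerate}
\item[(i)] Minimize $\int g\,d\gamma$ over the measures in $W_N$ carried by $\Omega_k$. Let $G^k$ be the value of this finite linear program, $\sum_{j=1}^{N+1}\gamma_j^k\delta_{x_j^k}$ an optimal basic solution ($\delta_x$ being the Dirac measure at $x$), and $\lambda^k$ an optimal dual solution, so that
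\begin{equation}\label{dual}
g_{\lambda^k}\ge G^k\quad\text{on }\Omega_k.
\end{equation}
\item[(ii)] Choose a minimizer $w^k$ of $g_{\lambda^k}$ on $X$.
\item[(iii)] Set $\Omega_{k+1}=\Omega_k\cup\{w^k\}$.
\end{enumerate}

\begin{definition}
A tuple $\mathfrak X=(x_1,\ldots,x_{N+1})\in X^{N+1}$ is \emph{regular} if the linear system $\sum_j\gamma_j=1$, $\sum_j\gamma_jh(x_j)=0$ is nonsingular and its solution $(\gamma_j(\mathfrak X))$ is strictly positive.
\end{definition}

For a regular tuple, the transposed system is nonsingular too. Hence the equations $g_\lambda(x_j)=\lambda_0$, $j=1,\ldots,N+1$, have a unique solution $(\lambda_0(\mathfrak X),\lambda(\mathfrak X))$. Regular tuples form an open subset of $X^{N+1}$, on which this solution is continuous.

The next statement is Theorem 8.7 of \cite{GM}, proved there by estimating the gain from a simplex pivot and studying its semicontinuity. The classical cutting plane argument (see \cite{CG}, \cite{Kelley}) makes those estimates unnecessary.

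\begin{theorem}
Let $\mathfrak X=(x_j)$ be any regular cluster point of the tuples $\mathfrak X^k=(x_j^k)$. Then $G^k\to G_N^*$, the measure $\sum_j\gamma_j(\mathfrak X)\delta_{x_j}$ solves (\ref{SILP}), and the function $\sum_{i=1}^N\lambda_i(\mathfrak X)\phi_i$ solves (\ref{maximin}).
\end{theorem}

\noindent\textbf{Proof}. The values $G^k$ decrease to a limit $G\ge G_N^*$. Along a subsequence with $\mathfrak X^k\to\mathfrak X$, the tuples $\mathfrak X^k$ are eventually regular, so all the weights $\gamma_j^k$ are positive. Since $\sum_j\gamma_j^kg_{\lambda^k}(x_j^k)=G^k$, equality holds in (\ref{dual}) at every $x_j^k$. This means that $(G^k,\lambda^k)=(\lambda_0(\mathfrak X^k),\lambda(\mathfrak X^k))$. Hence $G=\lambda_0(\mathfrak X)$, and $\lambda^k\to\lambda\BYDEF\lambda(\mathfrak X)$ along the subsequence.

For $l>k$ we have $w^k\in\Omega_l$, so $g_{\lambda^l}(w^k)\ge G^l$. Letting $l\to\infty$ along the subsequence gives $g_\lambda(w^k)\ge G$. Consequently,
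\[
\min_Xg_{\lambda^k}=g_{\lambda^k}(w^k)\ge G-\|\lambda^k-\lambda\|\max_X\|h\|.
\]
Letting $k\to\infty$ along the subsequence, we obtain
\[
G\le\min_Xg_\lambda\le\mu_N^*\le G_N^*\le G.
\]
So $G=G_N^*$, and $\lambda$ gives a solution of (\ref{maximin}). Finally, $\sum_j\gamma_j(\mathfrak X)\delta_{x_j}$ belongs to $W_N$ and has cost $\sum_j\gamma_j(\mathfrak X)g_\lambda(x_j)=\lambda_0(\mathfrak X)=G_N^*$. $\ \Box$

\begin{thebibliography}{99}
\small

\bibitem{AGM} Avrachenkov, K., Gamertsfelder, L., Mourrain, B.: Weighted Moment-SoS approach to POMDPs with polynomial data: duality and convergence. arXiv:2612.24089 (2026)

\bibitem{CG} Cheney, E.W., Goldstein, A.A.: Newton's method for convex programming and Tchebycheff approximation. Numer. Math. \textbf{1}, 253--268 (1959)

\bibitem{FGL07} Finlay, L., Gaitsgory, V., Lebedev, I.: Linear programming solutions of periodic optimization problems: approximation of the optimal control. J. Ind. Manag. Optim. \textbf{3}, 399--413 (2007)

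\bibitem{FGL08} Finlay, L., Gaitsgory, V., Lebedev, I.: Duality in linear programming problems related to deterministic long run average problems of optimal control. SIAM J. Control Optim. \textbf{47}, 1667--1700 (2008)

\bibitem{GM} Gaitsgory, V., Manic, L.: Use of approximations of Hamilton-Jacobi-Bellman inequality for solving periodic optimization problems. arXiv:1309.1824 (2013)

\bibitem{GPS} Gaitsgory, V., Parkinson, A., Shvartsman, I.: Linear programming based optimality conditions and approximate solution of a deterministic infinite horizon discounted optimal control problem in discrete time. arXiv:1711.00801 (2017)

\bibitem{GR} Gaitsgory, V., Rossomakhine, S.: Linear programming approach to deterministic long run average problems of optimal control. SIAM J. Control Optim. \textbf{44}, 2006--2037 (2006)

\bibitem{GRT} Gaitsgory, V., Rossomakhine, S., Thatcher, N.: Approximate solution of the HJB inequality related to the infinite horizon optimal control problem with discounting. Dyn. Contin. Discrete Impuls. Syst. Ser. B \textbf{19}, 65--92 (2012)

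\bibitem{Kelley} Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Indust. Appl. Math. \textbf{8}, 703--712 (1960)

\bibitem{Kolmogorov} Kolmogorov, A.N.: A remark on the polynomials of P.L. Chebyshev deviating the least from a given function. Uspekhi Mat. Nauk \textbf{3}(1), 216--221 (1948)

\bibitem{KS} Kro\'o, A., Saff, E.B.: The density of extreme points in complex polynomial approximation. Proc. Amer. Math. Soc. \textbf{103}, 203--209 (1988)

\bibitem{Lakshmi} Lakshmi, M.V., Fantuzzi, G., Fern\'andez-Caballero, J.D., Hwang, Y., Chernyshenko, S.I.: Finding extremal periodic orbits with polynomial optimization, with application to a nine-mode model of shear flow. arXiv:1906.04001 (2019)

\bibitem{Rubio} Rubio, J.E.: Control and Optimization: The Linear Treatment of Nonlinear Problems. Manchester University Press (1985)

\bibitem{TGD} Tobasco, I., Goluskin, D., Doering, C.R.: Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems. Phys. Lett. A \textbf{382}, 382--386 (2018)

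\bibitem{Vinter} Vinter, R.: Convex duality and nonlinear optimal control. SIAM J. Control Optim. \textbf{31}, 518--538 (1993)

\end{thebibliography}
\end{document}
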